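# Social learning with bounded signals and partly hidden positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents with bounded, atomless and symmetric private signals act in sequence, each after sampling $k$ earlier actions with replacement. I show that partial uncertainty about position can remove wrong herds. For recursive sampling rules with a nonincreasing weight on the newest action, some information about position drives average welfare to the first best as the population grows if and only if $k\ge2$ and the largest probability of sampling any one predecessor tends to zero. This can then be done in every equilibrium, with almost all agents knowing their exact positions. In symmetric equilibria with uniform samples of two, learning is incomplete both when positions are known and when they are entirely unknown. Yet if each of $N$ agents learns only whether she is among the first $m$, learning is complete exactly when $m\to\infty$ and $m/N\to0$.

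## 1 Introduction

When private signals are bounded, rational imitation can lock a society into the wrong action. This is the central lesson of Banerjee (1992) [2], Bikhchandani, Hirshleifer and Welch (1992) [4], and Smith and Sørensen (2000) [11]. The usual remedies change whose actions are observed. Uncertainty about one's own place in the sequence has instead been studied as a friction, which learning from unbounded signals survives at some cost in speed or welfare.

Think of a new restaurant, where each potential customer asks two earlier ones what they chose. If the first customer errs, the error persists until somebody acts against a unanimous report. A customer who knows that she is early will sometimes do so. But the reports become convincing after a limited number of customers, and if none of those dissented, the error lasts forever. Concealing all positions does not solve the problem. If the town were going to learn, every customer would presume that it had already learned, and all would copy the first. Now suppose that customers know only whether it is still the opening season. One dissenter in a large crowd takes a long time to show up in samples. In the meantime reports remain unconvincing, so others dissent as well, and the chance that nobody does becomes negligible.

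This paper determines when positional uncertainty can produce complete learning from bounded signals. Signals are atomless and symmetric. Sampling is recursive with a nonincreasing weight on the newest action, a class that includes uniform sampling, geometric sampling and observation of the immediate predecessor. Learning is complete if average welfare tends to the first best as the population $N$ grows. The information about position may depend on $N$, but it is independent of the state and of all actions.

The main result, Proposition 5, is that complete learning is attainable exactly when agents sample at least two actions and the largest sampling weight vanishes. In that case it is attainable in every equilibrium. Otherwise every agent's error probability is bounded away from zero, whatever agents know about their positions.

For uniform samples of two and symmetric equilibria, simple information structures suffice. One bit, saying whether an agent is among the first $m$, gives complete learning if and only if $m\to\infty$ and $m/N\to0$. If instead each agent learns her position with a small probability $\gamma>0$, the long-run loss is $\exp(-\Theta(\gamma^{-1/(2p-1)}))$, where $p$ is the accuracy of one signal. This loss tends to zero as positions become less well known, although learning fails at $\gamma=0$.

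### 1.1 Related literature

The starting point is Gibson (2024) [6], who asks how beliefs about position affect learning and welfare. His agents have unbounded signals and observe their immediate predecessor. He finds complete learning provided that decision thresholds converge, and a welfare loss from positional uncertainty in a linear example. The results here show that with bounded signals and two sampled actions the welfare effect can have the opposite sign, and can decide whether learning occurs at all.

Monzón and Rapp (2014) [8] study general position signals and sampling rules. Under a stationarity condition they prove complete learning with unbounded signals. With bounded signals they show that agents asymptotically do at least as well as an isolated agent with the strongest signals. I follow them in modelling beliefs about position through signals and in measuring learning by average welfare. To my knowledge, it has not been shown before that information about position alone can close the gap between such a bound and the first best.

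Banerjee and Fudenberg (2004) [3] obtain efficient learning from bounded signals when a continuum of agents draw samples of size at least two. Their dynamics are deterministic given the state. Smith and Sørensen (2014) [12] study random sampling by discrete agents, where an early accident can persist. Recursive sampling comes from [12], and the comparison of optimal play with imitation from [3] and [12]. Lemma 2 below adapts the argument of [3]. What is new is that positional uncertainty can make a discrete population behave like a continuum, in equilibrium. The processes of Section 3 are time-varying versions of the urns of Hill, Lane and Sudderth (1980) [7].

Other routes to learning with bounded signals change the observations. Sgroi (2002) [10] and Acemoglu et al. (2011) [1] use agents who observe nobody. Chen (2026) [5] and Sugano (2026) [13] construct deterministic networks on which agents learn. Here the sampling rule is given and every agent after the first receives a full sample. Finally, the failure of learning from a single observed action is known in related settings [1, 9]. A proof covering positional uncertainty is included.

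## 2 Model

The state $\omega\in\{l,h\}$ has a flat prior. Agents in positions $0,1,\dots,N$ choose actions $a_n\in\{0,1\}$ in turn. Action 1 is correct in state $h$ and action 0 in state $l$. A correct action pays one and a wrong action pays zero.

### 2.1 Private signals

Each agent receives a signal $\theta\in[-1,1]$ with density $f_\omega$, independently across agents given the state.

**Assumption 1 (Bounded signal strength).** *The densities $f_l$ and $f_h$ are continuous and strictly positive on $[-1,1]$.*

**Assumption 2 (MLRP).** *The likelihood ratio $\ell=f_h/f_l$ is strictly increasing.*

**Assumption 3 (Mutual symmetry).** *For all $\theta$, $f_l(\theta)=f_h(-\theta)$.*

These are maintained except in Proposition 6. Write

$$b=\ell(1),\qquad p=\Pr(\theta>0\mid h),\qquad \lambda=2p-1,\qquad \beta=\frac{\lambda}{1+\lambda}.$$

Then $1/b\le\ell\le b$ and

$$1<\frac{p}{1-p}<b. \tag{1}$$

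So the strongest signals outweigh one action taken in isolation. An example is $f_h(\theta)=\frac12(1+\tau\theta)$ with $0<\tau<1$, for which $p=\frac12+\frac\tau4$ and $b=\frac{1+\tau}{1-\tau}$.

### 2.2 Observable histories

As in [6], the agent in position 0 observes nobody and follows the sign of her signal. The agent in position $n\ge1$ observes $k\ge1$ independent draws from the earlier actions. She does not see whom she has drawn. Each draw equals 1 with probability $X_n$, where

$$X_1=a_0,\qquad X_{n+1}=(1-\rho_n)X_n+\rho_na_n .$$

The sequence $\rho_n\in(0,1]$ is nonincreasing and does not depend on $N$. Uniform sampling is $\rho_n=1/(n+1)$, geometric sampling is constant $\rho_n$, and $\rho_n\equiv1$ is observation of the immediate predecessor.

Let $J_n$ be the number of ones in the sample. The sample is *unanimous* if $J_n\in\{0,k\}$ and *split* otherwise.

### 2.3 Positional uncertainty

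The remaining $N$ agents are assigned to positions $1,\dots,N$ uniformly at random.

**Definition 1.** *A clock is a family of distributions $\kappa(\cdot\mid n)$ on a finite set of labels. The agent in position $n$ privately receives a label drawn from $\kappa(\cdot\mid n)$, independently of the state, signals, sampling and other labels.*

The clock is common knowledge. Before seeing her sample, an agent with label $z$ has the posterior $\mu(n\mid z)=\kappa(z\mid n)/\sum_i\kappa(z\mid i)$ over positions.

### 2.4 Equilibrium

The agents are ex ante identical and use a common strategy $\sigma(z,j,\theta)$, the probability of action 1 given the label, sample and signal. A strategy determines the weights

$$Q_\omega(z,j)=\sum_{n=1}^N\kappa(z\mid n)\Pr(J_n=j\mid\omega).$$

**Definition 2.** *A strategy is an equilibrium if it chooses 1 whenever $Q_h(z,j)f_h(\theta)>Q_l(z,j)f_l(\theta)$ and 0 whenever the reverse strict inequality holds. It is symmetric if $\sigma(z,k-j,-\theta)=1-\sigma(z,j,\theta)$.*

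**Proposition 1.** *Every clock admits a symmetric equilibrium.*

A label *conforms* if its holders copy both unanimous samples with probability one. Proofs are in the appendix.

### 2.5 Social learning

Let $u_n$ be the probability that $a_n$ is correct, and let $W_N=\frac1N\sum_{n=1}^Nu_n$ be ex ante welfare.

**Definition 3.** *Complete learning occurs along a sequence of clocks and equilibria, one for each $N$, if $W_N\to1$.*

Let $Y_n$ be the sampling weight on correct actions, so that $Y_n=X_n$ in state $h$ and $Y_n=1-X_n$ in state $l$. Its mean $y_n=\mathbb E[Y_n]$ satisfies

$$y_1=p,\qquad y_{n+1}-y_n=\rho_n(u_n-y_n). \tag{2}$$

## 3 The uniform case

In this section $\rho_n=1/(n+1)$. The positive constants $c$ and $C$ depend only on the signal distributions and may change from line to line.

### 3.1 Known and unknown positions

The two extreme clocks serve as benchmarks.

**Proposition 2.** *Under uniform sampling, $\limsup W_N<1$ along every sequence of equilibria in each of the following cases.*

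*(i) Agents have no information about their positions.*

*(ii) Agents know their positions, and either $k\le2$ or $bp^k>1-p$.*

In the linear example, the inequality in (ii) holds for any given $k$ once $\tau$ is close to one. Its role is to exclude an agent who contradicts a unanimous sample whatever her signal. Such behavior does occur in some networks [5].

### 3.2 One bit of positional information

Let $k=2$ and consider symmetric equilibria. An agent with a split sample follows her signal. For an agent with label $z$, the odds that a unanimous sample is correct are

$$R_z=\frac{\sum_n\mu(n\mid z)\,\mathbb E[Y_n^2]}{\sum_n\mu(n\mid z)\,\mathbb E[(1-Y_n)^2]} .$$

She dissents from a wrong unanimous sample with probability $A(R_z)$ and from a correct one with probability $B(R_z)$, where

$$A(R)=\Pr(\ell(\theta)>R\mid h),\qquad B(R)=\Pr(\ell(\theta)>R\mid l).$$

Let $A_n$ and $B_n$ be the averages of these probabilities over the label in position $n$. Given the state and the earlier actions, $a_n$ is correct with probability $\varphi_n(Y_n)$, where

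$$\varphi_n(y)=y+\lambda y(1-y)+A_n(1-y)^2-B_ny^2. \tag{3}$$

**Proposition 3.** *Let sampling be uniform with $k=2$, and let each agent learn only whether her position is at most $m$, where $1\le m\le N$. In every symmetric equilibrium,*

$$1-W_N\le C\exp\!\big(-c\,m^{1/(2p)}\big)+C\,(m/N)^{2p-1}.$$

*Along any sequence of symmetric equilibria, complete learning occurs if and only if $m\to\infty$ and $m/N\to0$.*

Taking $m=\lceil(K\log N)^{2p}\rceil$ with $K$ large gives the following.

**Corollary 1.** *In this setting one bit of positional information achieves $1-W_N=O\big(N^{-\lambda}(\log N)^{2p\lambda}\big)$ in every symmetric equilibrium.*

The exponents reflect a delay. A dissenter from a wrong herd in position $s$ has about $(n/s)^{1+\lambda}$ followers by position $n$. They become a noticeable share of the population only when $n$ is about $s^{1/\beta}$. If dissent were invisible throughout the first $m$ positions, a unanimous sample there would be worth just one action, and by (1) dissent would be frequent. So the equilibrium rate of dissent is at least of order $m^{-\beta}$. A wrong herd therefore faces at least of order $m^{1-\beta}=m^{1/(2p)}$ challenges.

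### 3.3 Occasionally revealed positions

The effect does not require the clock to single out early agents. Suppose that each agent is told her position with probability $\gamma$ and otherwise receives a blank label $\varnothing$. This resembles the parameter $\gamma$ of [6], except that here an agent knows whether she has been informed.

**Proposition 4.** *Let sampling be uniform with $k=2$, and take any sequence of symmetric equilibria under this clock.*

*(i) If $\gamma\in[0,1]$ is fixed, then $\limsup W_N<1$.*

*(ii) If $\gamma=\gamma_N\to0$, complete learning occurs if and only if $\gamma_NN^\beta\to\infty$.*

*(iii) There is $\gamma_0>0$ such that, for fixed $\gamma\in(0,\gamma_0]$, the limit $L(\gamma)=\lim_N(1-W_N)$ exists and satisfies*

$$\exp(-C\gamma^{-1/\lambda})\le L(\gamma)\le\exp(-c\gamma^{-1/\lambda}).$$

When $\gamma$ is small and $N$ is large, uninformed agents presume that they are late and conform. They dilute the actions of informed agents, who therefore go on dissenting for about $\gamma^{-1/\beta}$ periods. The number of informed agents in that interval is about $\gamma^{-1/\lambda}$, which grows as $\gamma$ falls.

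## 4 The general case

With three or more observations a lone dissenter can be outvoted, so the argument of Section 3 no longer applies. A different clock works for all $k\ge2$ and for all equilibria, symmetric or not.

**Proposition 5.** *Consider the condition*

$$k\ge2,\qquad\rho_n\to0,\qquad\sum_n\rho_n=\infty. \tag{4}$$

*(i) Suppose that (4) holds. For every $\varepsilon>0$ there are an integer $M$ and a clock revealing every position beyond $M$ such that, for every $N\ge M$ and every equilibrium,*

$$u_n\ge1-\varepsilon\qquad\text{for all }M<n\le N.$$

*Consequently there is a sequence of clocks under which all but $o(N)$ agents know their exact positions and complete learning occurs along every sequence of equilibria.*

*(ii) Suppose that (4) fails. There is $\varepsilon>0$ such that $u_n\le1-\varepsilon$ for every $N$, every clock, every equilibrium and every $n$.*

The weight of position $i$ in $X_n$ is $\rho_i\prod_{i<j<n}(1-\rho_j)$, with $\rho_0=1$. The last two requirements in (4) therefore say exactly that the largest sampling weight tends to zero.

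The clock in (i) gives a blank label to the first $m$ agents and to a thin random selection of much later agents. Everyone else is told her position. The later recipients far outnumber the early ones, so a blank agent believes that she is probably late. The first $m$ agents then copy $a_0$ with high probability.

These copies add no information, but they make each subsequent action a small part of the sampled population. Given $\omega$ and $a_0$, the population then moves almost deterministically for a long time. Gains over imitation are exhausted only near a consensus. Because the motion is nearly deterministic and the signals are symmetric, that consensus either reproduces $a_0$ or is correct in all cases. The first possibility is excluded by (1).

Symmetry is needed only to handle the information in $a_0$. It can be dropped when the history begins with a status quo.

**Proposition 6.** *Drop Assumption 3, and suppose that $a_0=0$ in both states. Then equilibria exist and Proposition 5 continues to hold.*

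## 5 Concluding remarks

With bounded signals, what agents know about their positions can determine whether society learns. For uniform samples of two, both full information and no information fail, while one bit succeeds. Across the sampling rules considered here, positional uncertainty can produce complete learning precisely when agents hear from at least two predecessors and no predecessor keeps a substantial weight.

The results have limits. Sampling is anonymous and with replacement, so an early agent cannot recognize her position from the size of her sample. The clock of Proposition 5(i) achieves accuracy $1-\varepsilon$, and the first best is approached by letting the clock change with $N$. The proof gives no useful bound on $M$. Two questions are left open. One is whether the restriction in Proposition 2(ii) can be removed. The other is whether clocks as simple as those of Section 3 work for $k\ge3$.

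## A1. Appendix

The lemmas cited here are proved in Section A2, without using the propositions. The joint law $P_n$ of $(\omega,J_n)$ and the gain function $G$ are defined at the start of that section.

**Proof of Proposition 1.** A strategy affects outcomes only through the numbers $s_\omega(z,j)=\int\sigma(z,j,\theta)f_\omega(\theta)\,d\theta$. The feasible pairs $(s_h,s_l)$ form a compact convex subset of $[0,1]^2$, and $Q$ is continuous in $s$. A best response maximizes $Q_hs_h-Q_ls_l$ at each $(z,j)$. Kakutani's theorem therefore gives an equilibrium, without Assumption 3.

Now restrict to the compact convex set on which $s_h(z,k-j)=1-s_l(z,j)$. There $Q_h(z,k-j)=Q_l(z,j)$. The mirror image of a best response is thus a best response, and the average of the two is a symmetric best response. Kakutani's theorem applies again. $\square$

**Proof of Proposition 2.** Suppose that $W_N\to1$ along a subsequence.

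(i) By Lemma 3(ii), the single label eventually conforms. Everyone then copies $a_0$, so $W_N=p$, a contradiction.

(ii) By induction on $n$, the law of the actions is unique, symmetric across states and independent of $N$. By Lemma 1 and (2), $y_n$ is nondecreasing. Since $|y_{N+1}-W_N|\le1/(N+1)$, we get $y_n\to1$. By Lemma 3(i), all agents from some position $n_0$ on conform.

In any position, the odds that a unanimous sample is correct are $\mathbb E[Y_n^k]/\mathbb E[(1-Y_n)^k]$. If $k\le2$, the numerator exceeds the denominator by $2y_n-1>0$. In general, Jensen's inequality and $y_n\ge p$ show that the odds are at least $p^k/(1-p)$. Under either hypothesis they exceed $1/b$. Every agent therefore copies a unanimous sample with positive probability in both states.

Hence $a_0,\dots,a_{n_0-1}$ are all wrong with positive probability. On this event all later actions are wrong, a contradiction. $\square$

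**Proof of Proposition 3.** Let $\delta=A_1=\dots=A_m$, and call the late label $*$. If $\delta m^\beta\le c_0$, Lemma 5(ii) gives $\delta\ge c_1$. In either case, then, $\delta\ge cm^{-\beta}$. Apply Lemma 6 with $s=m+1$. Since $\beta(1+\lambda)=\lambda$ and $1-\beta=1/(2p)$, for $m<N$ we obtain

$$1-y_n\le5\exp\!\big(-cm^{1/(2p)}\big)+C(m/n)^\lambda+C\,B(R_*),\qquad m<n\le N+1. \tag{5}$$

Take any sequence of games and symmetric equilibria with $m\to\infty$ and $m/N\to0$. Lemma 7 gives $B(R_*)\to0$. The average of (5) over $m<n\le N$ therefore tends to zero, and by Lemma 3(i) the late label eventually conforms.

Since the sequence was arbitrary, there is $m_0\ge2$ such that $B(R_*)=0$ in every symmetric equilibrium with $m\ge m_0$ and $N\ge m_0m$. For these pairs, the stated bound follows from (5) and $1-W_N\le2(1-y_{N+1})$. For all other pairs it holds once $C$ is enlarged. This also proves sufficiency.

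For necessity, suppose that $W_N\to1$. If $m\ge\varepsilon N$ along a subsequence, the early label eventually conforms by Lemma 3(ii). The first $m$ agents then copy $a_0$, so $1-W_N\ge\varepsilon(1-p)$. If $m$ is bounded along a subsequence, the late label eventually conforms. Since $A_n\le p$ by Lemma 4, all agents are then wrong with probability at least $(1-p)^{m+1}$. Both cases contradict $W_N\to1$. $\square$

**Proof of Proposition 4.** Write $R_n$ for the odds of the label that reveals position $n$. Then $A_n=\gamma A(R_n)+(1-\gamma)A(R_\varnothing)$.

*An estimate.* Let $0<\gamma\le c_0/2$ and $s=\lfloor(c_0/(2\gamma))^{1/\beta}\rfloor$, and suppose that $s\le N$. If $A(R_\varnothing)\ge\gamma$, then $A_n\ge\gamma/2$ for all $n$. Otherwise $A_n\le2\gamma$ for all $n$, and Lemma 5(ii) gives $A(R_n)\ge c_1$ for $n\le s$. In both cases $A_n\ge c\gamma$ for $n\le s$.

Up to constant factors, $\gamma s$ equals $\gamma^{-1/\lambda}$ and $\gamma^{-1-\lambda}$ equals $s^\lambda$. Lemma 6 thus gives, for $s\le n\le N+1$,

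$$1-y_n\le5\exp(-c\gamma^{-1/\lambda})+C\Big(\frac sn\Big)^\lambda+2\sum_{i=s}^{n-1}\frac{B_i}{i}\Big(\frac{i+1}{n}\Big)^\lambda. \tag{6}$$

The last term is at most $C(\gamma+B(R_\varnothing))$.

(ii) Along any sequence with $\gamma\to0$ and $\gamma N^\beta\to\infty$, we have $s/N\to0$. Lemma 7 with $m=0$ gives $B(R_\varnothing)\to0$. Taking $n=N+1$ in (6) yields $W_N\to1$.

Conversely, suppose that $W_N\to1$ and that $\gamma N^\beta\le K$ along a subsequence. The blank label eventually conforms by Lemma 3(ii), so $A_n\le\gamma$. Let $s'=\lceil K'N^\beta\rceil$, where $(2/\lambda)K(K')^{-\lambda}\le\frac12$. The actions $a_0,\dots,a_{s'-1}$ are all wrong with probability at least $(1-p)(1-\gamma)^{s'}$, which is bounded away from zero. Given this event, Lemma 5(i) and $\lambda(1-\beta)=\beta$ bound the mean of $Y_N$ by $\frac12$. So $y_N$ stays away from one, contradicting Lemma 3(ii).

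(i) The cases $\gamma=0$ and $\gamma=1$ are covered by Proposition 2. For $0<\gamma<1$, let $\Pi_\gamma$ be the infinite process in which informed agents best respond, while blank agents copy unanimous samples and follow their signals on split ones. Its law is uniquely determined by induction. Both kinds of agent do at least as well as by imitation, so $y_n$ is nondecreasing in $\Pi_\gamma$.

Suppose that $W_N\to1$ along a subsequence. The blank label eventually conforms, so play follows $\Pi_\gamma$, and $y_n\to1$ in that process. By Lemma 3(i), all agents from some $n_0$ on conform. By Lemma 4, everyone is wrong with probability at least $(1-p)^{n_0}$, a contradiction.

(iii) There are $\gamma_0$ and $K$ such that the blank label conforms in every symmetric equilibrium with $\gamma\le\gamma_0$ and $\gamma N^\beta\ge K$. Otherwise some sequence would contradict the first paragraph of (ii) together with Lemma 3(ii). For fixed $\gamma\in(0,\gamma_0]$ and large $N$, play therefore follows $\Pi_\gamma$. Hence $L(\gamma)=\lim_n(1-y_n)$ exists, and $B_n\le A_n\le\gamma$.

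Reduce $\gamma_0$ if necessary. Then (6) and Lemma 3(i) give a constant $C'$, independent of $\gamma$, such that $A_n=B_n=0$ for $n\ge C's$. Letting $n\to\infty$ in (6) gives $L(\gamma)\le5\exp(-c\gamma^{-1/\lambda})$. The event that everyone is wrong gives $L(\gamma)\ge(1-p)(1-\gamma)^{C's}$. For small $\gamma_0$ the factors $5$ and $1-p$ can be absorbed into the exponents. $\square$

**Proof of Proposition 5(i).** By Lemma 2, choose $m$ and $n_*>m$ such that $y_{n_*}\ge1-\varepsilon/2$ in the process $\Gamma_m$, where positions $1,\dots,m$ are forced to copy $a_0$. These two numbers remain fixed.

*Step 1: the clocks.* For each integer $t\ge2$, choose $L_t\ge n_*$ with $\rho_{L_t}\le t^{-2}$. Let $M_t$ be the first index such that $\sum_{L_t<n\le M_t}\rho_n\ge t$. This sum is at most $t+1$. Position $n$ receives the blank label with probability

$$r_n=\begin{cases}1&\text{if }n\le m,\\ \rho_n&\text{if }L_t<n\le M_t,\\ 0&\text{otherwise,}\end{cases}$$

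and receives the label $n$ with the remaining probability. For each $t$, take an arbitrary population size $N\ge M_t$ and an arbitrary equilibrium.

*Step 2: gains over imitation.* For $n>m$, Lemma 1 gives

$$u_n-y_n\ge(1-r_n)G(P_n)-r_n\ge G(P_n)-2r_n .$$

Also $\sum_{n>m}\rho_nr_n\le(t+1)/t^2\le2/t$. By (2),

$$y_{n'}-y_n\ge\sum_{i=n}^{n'-1}\rho_iG(P_i)-\frac4t,\qquad m<n\le n'\le N+1. \tag{7}$$

A blank agent's joint law of state and sample is $\bar P=\sum_nr_nP_n/\sum_nr_n$. By convexity of $G$ and (7),

$$G(\bar P)\le\frac{m+1+4/t}{t}\longrightarrow0 .$$

*Step 3: blank agents copy unanimous samples.* Take any subsequence on which $\bar P$ converges, to $P$ say. Then $G(P)=0$, and $P$ gives mass $\frac12$ to each state. By Lemma 1(ii), it gives no mass to split samples. By the definition of $G$ and continuity of the densities,

$$P^h_kf_h\ge P^l_kf_l\quad\text{and}\quad P^l_0f_l\ge P^h_0f_h\qquad\text{on }[-1,1]. \tag{8}$$

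If $P^h_k=0$, then $P^l_k=0$ and so $P^h_0=P^l_0=\frac12$. This would imply $f_l\ge f_h$ everywhere, which is impossible. Thus $P^h_k>0$, and similarly $P^l_0>0$.

By Assumption 2, both inequalities in (8) are then strict on $(-1,1)$. So for each interior signal, blank agents eventually copy both unanimous samples. By dominated convergence, the probability that they do so tends to one in each state. The subsequence was arbitrary and $m$ is fixed, so

$$\Pr(a_1=\dots=a_m=a_0)\to1\qquad\text{as }t\to\infty .$$

*Step 4: convergence to $\Gamma_m$.* By Step 3, the law of $(\omega,a_0,\dots,a_m)$ converges to its law in $\Gamma_m$. Suppose that the same holds up to $a_{n-1}$, where $m<n\le n_*$. Then $P_n$ converges. Agent $n$ knows her position, so at every sample with positive limiting probability her decision converges for all but at most one signal. Convergence therefore extends to $a_n$.

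By induction, $\liminf_ty_{n_*}\ge1-\varepsilon/2$. For $M_t<n\le N$, Lemma 1 and (7) give

$$u_n\ge y_n\ge y_{n_*}-4/t,$$

which exceeds $1-\varepsilon$ for large $t$. The population sizes and equilibria were chosen arbitrarily, so one sufficiently large $t$ works for all of them. Take $M=M_t$.

For the final assertion, let $\varepsilon_N\to0$ so slowly that $M(\varepsilon_N)/N\to0$. $\square$

**Proof of Proposition 5(ii).** We use two consequences of $1/b\le\ell\le b$. First, $\int\min(f_h,f_l)\ge1/b$. Second, an event determined by $s$ signals and by randomness independent of the state has probabilities in the two states within a factor $b^s$ of each other.

*Case 1: $k=1$ or $\rho_n\equiv1$.* The sample is equivalent to one draw. In position $n$, let $x$ and $x'$ be the probabilities that the draw is wrong in states $h$ and $l$. Put $e_n=x+x'=2(1-y_n)$ and $d=\min(e_n,2-e_n)$. For any decision rule, the sum of the two conditional error probabilities is at least

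$$H=\int\min\big(xf_h,(1-x')f_l\big)+\int\min\big((1-x)f_h,x'f_l\big).$$

Applying this also to the opposite rule gives $H\le2(1-u_n)\le2-H$.

If $e_n\le1/b$, then $bx\le1-x'$ and $bx'\le1-x$, so $H=e_n$. Interchanging the two values of the draw shows that $H=d$ whenever $d\le1/b$. In all cases,

$$H\ge\frac{\min(x,1-x')+\min(1-x,x')}{b}=\frac db .$$

Hence $d\ge b^{-2}$ implies $H\ge b^{-2}$.

Now $e_1\in[1/b,1]$, and by (2), $e_{n+1}$ is a convex combination of $e_n$ and $2(1-u_n)$. By induction both stay in $[b^{-2},2-b^{-2}]$. So $1-u_n\ge1/(2b^2)$.

In the remaining cases, let $s$ be the first index with $\rho_s<1$.

*Case 2: $\sum\rho_n<\infty$.* For $n\ge s$, the action $a_{s-1}$ has weight at least $\pi=\prod_{i\ge s}(1-\rho_i)>0$ in $X_n$. Some value of this action has probability at least $\frac12$ in state $h$, and hence at least $b^{-s}/2$ in both states. The corresponding unanimous sample has probability at least $b^{-s}\pi^k/2$ in both states. Whatever her label, the agent's two conditional error probabilities at this sample sum to at least $1/b$. Thus $1-u_n\ge b^{-s-1}\pi^k/4$. For $n<s$, the action depends on at most $s$ signals, so $1-u_n\ge b^{-s}/2$.

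*Case 3: $k\ge2$ and $\rho_n\downarrow\rho\in(0,1)$.* Sum Lemma 1(iii) over labels and use Lemma 1(ii) and (2):

$$\frac\lambda k\sum_{n=1}^N\Pr(0<J_n<k)\le\sum_{n=1}^N(u_n-y_n)=\sum_{n=1}^N\frac{y_{n+1}-y_n}{\rho_n}\le\frac1\rho .$$

The last step is summation by parts, using that $1/\rho_n$ is nondecreasing and $0\le y_n\le1$.

For $s\le n<N$, the first two draws of agent $n+1$ are positions $n$ and $n-1$ with probability at least $\rho^2(1-\rho_s)$. Her sample is then split if $a_n\ne a_{n-1}$. Therefore

$$\sum_{n=1}^N\Pr(a_n\ne a_{n-1})\le C_1:=s+\frac{k}{\lambda\rho^3(1-\rho_s)} .$$

This bound on switches limits the information in the entire history. Fix $a_0,\dots,a_{n-1}$, and let $q_\omega$ be the conditional probability that $a_n\ne a_{n-1}$ in state $\omega$. The label and sample have the same conditional law in both states. Unless $q_h=q_l\in\{0,1\}$, both $q_h/q_l$ and $(1-q_h)/(1-q_l)$ therefore lie in $[1/b,b]$. The conditional relative entropy of $a_n$ is thus either zero or

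$$q_h\log\frac{q_h}{q_l}+(1-q_h)\log\frac{1-q_h}{1-q_l}\le q_h\log b+\frac{1-q_h}{1-q_l}\,q_l\le(\log b+b^2)\,q_h .$$

By the chain rule, the relative entropy of the law of $(a_0,\dots,a_N)$ in state $h$ with respect to its law in state $l$ is at most $K=\log b+2C_1(\log b+b^2)$.

If two laws $\nu,\nu'$ have relative entropy at most $K$, then $\nu(E)+\nu'(E^c)\ge\frac12e^{-K}$ for every event $E$. This is the Bretagnolle–Huber inequality [14, Lemma 2.6]. Taking $E=\{a_n=0\}$ gives $1-u_n\ge\frac14e^{-K}$. $\square$

**Proof of Proposition 6.** Existence was shown in the first paragraph of the proof of Proposition 1. Redefine

$$b=\max\{\ell(1),1/\ell(-1)\},\qquad\lambda=\min_{0\le x\le1}\int|xf_h-(1-x)f_l| .$$

The minimum is positive because the densities are not proportional. Lemma 1 remains valid. So does the proof of Proposition 5(ii), now with $e_1=1$. The proof of Proposition 5(i) uses symmetry only through Lemma 2.

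In the proof of that lemma, the choice of $n(m)$ and the variance bound are unchanged. Since $a_0$ is fixed, along a subsequence $Y_{n(m)}$ converges in probability to a constant $\eta_\omega$ in state $\omega$. The limit law satisfies $G(P)=0$, so $\eta_h,\eta_l\in\{0,1\}$. They are not both zero, because $y_{n(m)}\ge y_{m+1}=\frac12$. If exactly one were zero, the same unanimous sample would occur with probability one in both states. That would give $G(P)=\frac14\int|f_h-f_l|>0$. Hence both equal one, and Lemma 2 holds. $\square$

## A2. Useful Lemmas

For $x,x'\ge0$, put

$$G_1(x,x')=\int(x'f_l-xf_h)^+,\qquad G_0(x,x')=\int(xf_h-x'f_l)^+ .$$

For a nonnegative array $P=(P^h_j,P^l_j)_{j=0}^k$, put

$$G(P)=\sum_{j=0}^k\Big[\frac jk\,G_1(P^h_j,P^l_j)+\Big(1-\frac jk\Big)G_0(P^h_j,P^l_j)\Big].$$

Let $P_n$, without a superscript, denote the array with entries $\Pr(\omega,J_n=j)$. Let $u_{n,z}$ be the probability of a correct action in position $n$ given label $z$.

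**Lemma 1.** *(i) $G$ is continuous, convex and homogeneous of degree one. It lies between zero and the total mass of $P$.*

*(ii) $G(P)\ge\frac\lambda k\sum_{0<j<k}(P^h_j+P^l_j)$.*

*(iii) If the holders of label $z$ best respond, then*

$$\sum_n\kappa(z\mid n)(u_{n,z}-y_n)=G\Big(\sum_n\kappa(z\mid n)P_n\Big).$$

*In particular, an agent who knows that her position is $n$ earns $y_n+G(P_n)$.*

*Proof.* Part (i) is immediate from the definition. For (ii), both coefficients are at least $1/k$ when $0<j<k$, and

$$G_0+G_1=\int|xf_h-x'f_l|\ge\int\operatorname{sign}(\theta)(xf_h-x'f_l)=\lambda(x+x').$$

For (iii), at an observation with weights $(x,x')$ in the two states, optimal play earns $\int\max(xf_h,x'f_l)=x+G_1=x'+G_0$. Copying a randomly chosen member of the sample earns $\frac jkx+(1-\frac jk)x'$. Sum the difference over $j$, and note that copying earns $y_n$ in position $n$. $\square$

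**Lemma 2.** *Assume (4). Let $\Gamma_m$ be the infinite process in which $a_1=\dots=a_m=a_0$ and every later agent knows her position and best responds. There are indices $n(m)>m$ such that $y_{n(m)}\to1$ as $m\to\infty$.*

*Proof.* Best responses are almost surely unique. By induction, the law of $\Gamma_m$ is unique, and $(Y_n)$ has the same law in both states. By Lemma 1 and (2), $y_{n+1}-y_n=\rho_nG(P_n)\ge0$ for $n>m$, and $y_{m+1}=p$.

Choose $T=T_m\to\infty$ so slowly that $(T+1)e^{2k(T+1)}\rho_m\to0$. Let $n'$ be the first index with $\sum_{i=m+1}^{n'}\rho_i\ge T$. This sum is at most $T+1$. Since $\sum_{i>m}\rho_iG(P_i)\le1$, some $n(m)\in(m,n']$ has $G(P_{n(m)})\le1/T$.

Condition on $(\omega,a_0)$. For $i>m$, the probability that $a_i=1$ given the past is $\psi_i(X_i)$, where $\psi_i(x)$ is the mean of a $[0,1]$-valued function of $k$ independent Bernoulli$(x)$ draws. So $\psi_i$ is $k$-Lipschitz, whatever the strategy. Write

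$$X_{i+1}=\big[(1-\rho_i)X_i+\rho_i\psi_i(X_i)\big]+\rho_i\big(a_i-\psi_i(X_i)\big).$$

The bracket is a $(1+k\rho_i)$-Lipschitz function of $X_i$, and the last term has mean zero given the past. Hence $\operatorname{Var}X_{i+1}\le(1+k\rho_i)^2\operatorname{Var}X_i+\rho_i^2$. Since $X_{m+1}=a_0$,

$$\operatorname{Var}(X_{n(m)}\mid\omega,a_0)\le(T+1)e^{2k(T+1)}\rho_m\to0 .$$

Every subsequence thus has a further subsequence along which $Y_{n(m)}$ converges in probability to a constant $\eta_1$ when $a_0$ is correct and to a constant $\eta_0$ when it is wrong. By symmetry, these constants are the same in both states. Along this subsequence $P_{n(m)}$ converges to an array $P$ with $G(P)=0$.

By Lemma 1(ii), split samples have no mass under $P$. As $k\ge2$, this forces $\eta_0,\eta_1\in\{0,1\}$. Monotonicity of $y_n$ gives $p\eta_1+(1-p)\eta_0\ge p>1-p$, so $\eta_1=1$.

If $\eta_0=0$, then $(P^h_k,P^l_k)=(\frac p2,\frac{1-p}2)$. By (1), $(1-p)f_l>pf_h$ near $\theta=-1$, which gives $G(P)>0$. Hence $\eta_0=1$, and $y_{n(m)}\to1$. $\square$

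**Lemma 3.** *(i) In equilibrium, a label $z$ conforms if $\sum_n\mu(n\mid z)(1-y_n)\le\frac1{2k(1+b)}$.*

*(ii) Under uniform sampling, suppose that $N\to\infty$ and $W_N\to1$ along a sequence of equilibria. Then $y_N\to1$. For fixed $\varepsilon>0$, eventually every label whose posterior is uniform on at least $\varepsilon N$ positions conforms.*

*Proof.* (i) In either state, the sample in position $n$ contains a wrong action with probability at most $2k(1-y_n)$. Given $z$, each unanimous sample therefore has probability at least $b/(1+b)$ in the state in which it is correct, and at most $1/(1+b)$ in the other. No interior signal offsets these odds.

(ii) Here $ny_n=\sum_{i<n}u_i$, so $n(1-y_n)\le1+N(1-W_N)$. Hence $y_N\to1$ and $\frac1N\sum_{n\le N}(1-y_n)\to0$. Apply (i). $\square$

The remaining lemmas concern symmetric equilibria with uniform sampling and $k=2$, so that (3) applies.

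**Lemma 4.** *The functions $A$ and $B$ are continuous and nonincreasing. They are positive for $R<b$ and zero for $R\ge b$, and $A(R)\ge\max(1,R)B(R)$. Moreover, $R_z\ge1$ for every label in use, and $B_n\le A_n\le p$ for all $n$.*

*Proof.* The claims about $A$ and $B$ follow from Assumptions 1 and 2. Rewrite (3) as

$$2\varphi_n(y)-1=(1-A_n-B_n)(2y-1)+(A_n-B_n)\big(y^2+(1-y)^2\big)+2\lambda y(1-y).$$

The last two terms are nonnegative, so $2u_n-1\ge-|2y_n-1|$. If $y_n\ge\frac12$, then (2) gives $(n+1)(2y_{n+1}-1)\ge(n-1)(2y_n-1)\ge0$. Thus $y_n\ge\frac12$ for all $n$. Finally, $\mathbb E[Y_n^2]-\mathbb E[(1-Y_n)^2]=2y_n-1$, so $R_z\ge1$ and $A(R_z)\le A(1)=p$. $\square$

**Lemma 5.** *Suppose that $A_i\le\delta$ for $1\le i<n$.*

*(i) For $1\le s\le n$, conditional on $\omega$, $a_0$ and the event $a_0=\dots=a_{s-1}$, the mean of $|Y_n-Y_1|$ is at most $(2/\lambda)\,\delta\,(n/s)^\lambda$.*

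*(ii) There are $c_0,c_1\in(0,1)$, depending only on the signal distributions, such that if $\delta n^\beta\le c_0$, then $A(R_z)\ge c_1$ for every label $z$ used only in positions $1,\dots,n$.*

*Proof.* (i) Let $D_i=i\,|Y_i-Y_1|$ be the number of actions before position $i$ that differ from $a_0$. By (3) and $B_i\le A_i$, the next action differs from $a_0$ with probability at most $(1+\lambda)D_i/i+\delta$. Starting from $D_s=0$, the conditional mean of $D_n$ is at most

$$\delta\sum_{i=s}^{n-1}\prod_{j=i+1}^{n-1}\Big(1+\frac{1+\lambda}j\Big)\le\delta\sum_{i\ge s}\Big(\frac ni\Big)^{1+\lambda}\le\frac2\lambda\,\delta\,n^{1+\lambda}s^{-\lambda}.$$

(ii) For $i\le n$, apply (i) at time $i$ with $s=\lceil i^\beta\rceil$. The conditioning event fails with probability at most $\delta(s-1)\le\delta i^\beta$. Since $\lambda(1-\beta)=\beta$,

$$\mathbb E|Y_i-Y_1|\le(3/\lambda)\,\delta i^\beta\le\eta:=3c_0/\lambda .$$

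The variable $Y_1$ is Bernoulli$(p)$, so $\mathbb E[Y_i^2]\le p+\eta$ and $\mathbb E[(1-Y_i)^2]\ge1-p-2\eta$. By (1), we can choose $c_0$ so small that $R_0=(p+\eta)/(1-p-2\eta)$ lies in $(1,b)$. Then $R_z\le R_0$. Take $c_1=A(R_0)$. $\square$

**Lemma 6.** *Suppose that $0<\delta\le1$ and $A_i\ge\delta$ for $1\le i<s$. Then for $s\le n\le N+1$,*

$$1-y_n\le5e^{-\delta s/4}+C\,\frac{\delta^{-1-\lambda}+s^\lambda}{n^\lambda}+2\sum_{i=s}^{n-1}\frac{B_i}i\Big(\frac{i+1}n\Big)^\lambda .$$

*The last term is at most $(4/\lambda)\max_{s\le i<n}B_i$.*

*Proof.* Let $Z_i=iY_i$ be the number of correct actions before position $i$. Let $S$ be the first $i$ with $Z_i=2$, and let $S=\infty$ if there is none. For $i\ge S$, put

$$V_i=\frac{i-Z_i}{Z_i-1}\ge1-Y_i .$$

If $a_i$ were correct with probability exactly $Z_i/i$, the conditional mean of $V_{i+1}$ would be

$$\frac{Z_i}i\cdot\frac{i-Z_i}{Z_i}+\frac{i-Z_i}i\cdot\frac{i+1-Z_i}{Z_i-1}=V_i .$$

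The two possible values of $V_{i+1}$ differ by $i/(Z_i(Z_i-1))$. By (3), therefore,

$$\mathbb E[V_{i+1}\mid\text{past}]=V_i-\frac{i\,(\varphi_i(Y_i)-Y_i)}{Z_i(Z_i-1)}\le\Big(1-\frac\lambda i\Big)V_i+\frac{2B_i}i .$$

We have $V_S\le S$ and $\prod_{j=t}^{n-1}(1-\lambda/j)\le(t/n)^\lambda$. Hence for $t\le s$,

$$\mathbb E[V_n\mid S=t]\le\frac{t^{1+\lambda}}{n^\lambda}+2\sum_{i=t}^{n-1}\frac{B_i}i\Big(\frac{i+1}n\Big)^\lambda. \tag{9}$$

For every $v$, $\sum_{1\le i<v}(i+1)^\lambda/i\le2v^\lambda/\lambda$. So the terms with $i<s$ contribute at most $(4/\lambda)(s/n)^\lambda$. The same inequality proves the last sentence of the lemma.

It remains to bound $S$. If $2\le i<s$ and $Z_i\le1$, then $Y_i\le\frac12$ and

$$\varphi_i(Y_i)\ge2pY_i(1-Y_i)+\delta(1-Y_i)^2\ge\delta(1-Y_i)\ge\delta/2 .$$

For $4\le t\le s$, take two disjoint blocks of $\lfloor(t-2)/2\rfloor$ consecutive positions in $\{2,\dots,t-1\}$. If $S>t$, one of the blocks contains no correct action, with $Z_i\le1$ throughout it. Thus

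$$\Pr(S>t)\le2(1-\delta/2)^{(t-3)/2}\le5e^{-\delta t/4}.$$

The final bound is trivial for $t\le3$. Summing it gives $\mathbb E[S^{1+\lambda};S\le s]\le C\delta^{-1-\lambda}$. Now combine (9) with $1-y_n\le\Pr(S>s)+\mathbb E[V_n;S\le s]$. $\square$

**Lemma 7.** *Consider a sequence of games and symmetric equilibria with $N\to\infty$. Suppose that a label $*$ is received with probability $1-\gamma$ in every position $n>m$ and in no other position, where $\gamma\to0$ and $m/N\to0$. Then $B(R_*)\to0$.*

*Proof.* Otherwise, by Lemma 4, $R_*\to R\in[1,b)$ along a subsequence. Put

$$d(y)=\lambda y(1-y)+A(R)(1-y)^2-B(R)y^2 .$$

By continuity of $A$ and $B$, the error $\eta=\sup_{n>m}\sup_{y\in[0,1]}|\varphi_n(y)-y-d(y)|$ tends to zero.

The polynomial $d$ has degree at most two, and $d(0)>0>d(1)$. It therefore has exactly one zero $y^*$ in $[0,1]$, which is interior and simple. So for some $\alpha\in(0,\frac12]$, we have $(y-y^*)d(y)\le-\alpha(y-y^*)^2$ on $[0,1]$.

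The increment $Y_{n+1}-Y_n$ has conditional mean $(\varphi_n(Y_n)-Y_n)/(n+1)$ and absolute value at most $1/(n+1)$. For $n>m$, the quantity $\Delta_n=\mathbb E[(Y_n-y^*)^2]$ thus satisfies

$$\Delta_{n+1}\le\Big(1-\frac{2\alpha}{n+1}\Big)\Delta_n+\frac{2\eta}{n+1}+\frac1{(n+1)^2}.$$

Iterating from $n_1=\max(m+1,\lceil\sqrt N\rceil)=o(N)$ gives, for $n\ge n_1$,

$$\Delta_n\le\Big(\frac{n_1+1}{n+1}\Big)^{2\alpha}+\frac{2\eta+N^{-1/2}}{2\alpha}.$$

The average of $\Delta_n$ over $m<n\le N$ therefore tends to zero. Since the posterior of $*$ is uniform on these positions, $R=(y^*)^2/(1-y^*)^2$. But then $A(R)\ge RB(R)$ implies $d(y^*)\ge\lambda y^*(1-y^*)>0$, a contradiction. $\square$
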